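# The Effective Threshold of Small-Cell Suppression in Incrementality Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving advertising reports withhold every cell with fewer than $m$ users, and existing certification rules leave those cells unresolved. This paper determines how much suppression actually hides. For an experiment with about $n$ users and arbitrary cell sizes and cell effects, there is a sharp transition at an effective threshold $m^\star$, given by

$$
\frac{\log n}{m}=\frac{2\pi\cos^2\phi}{\phi+\sin\phi\cos\phi},
\qquad
\frac{m^\star}{m}=\frac{2\phi^2}{\pi(\phi+\sin\phi\cos\phi)},
\qquad 0<\phi<\frac\pi2 .
$$

Cells whose expected size exceeds $m^\star$ may almost all be suppressed, yet a signed reweighting of the released rows recovers their contribution to lift. Below $m^\star$, no uniformly valid procedure improves on worst-case imputation throughout a small neighborhood of any given population. The result is non-asymptotic, and the transition has relative width $O(\sqrt{\log m/m})$. Reporting noise and heterogeneous retention loss do not change its location. With known retention and $K$ cells, lift is uniformly estimable exactly when $n\gg Km^2/(m+\log n)$, and we obtain the minimax error with its leading constant.

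## 1 Introduction

A randomized lift test is usually read through a report that splits users into cells by geography, device, channel or history. Cells below a minimum size are removed. When the split is fine, the removed cells can hold most of the traffic, and their treatment effects need not resemble those of the cells that remain.

Shekhar and Howard (2026) pose measurement under such losses as a decision problem with three outputs: certify, reject or leave unresolved. They derive a sharp frontier for unknown retention of outcomes. They derive no frontier for suppression, and their algorithm declares every suppressed cell unresolved. In their finest Hillstrom partition this affects 39.5% of cells. This paper asks for the strongest campaign-level claim that a thresholded report supports.

The answer depends on the difference between a cell's realized size and its expected size. A cell that is usually suppressed occasionally passes the threshold by chance, and it then represents many similar cells that did not. Inverse-probability weighting cannot exploit this, because expected sizes are unknown. A released cell of size $m$ may be an ordinary cell or a rare representative of much smaller ones. The question is how far below $m$ these explanations can be separated.

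Take $m\approx\log n$, for which $m^\star\approx0.483\,m$. If every cell has expected size $0.5m$, only about an $n^{-0.19}$ share of users appears in the report. Even so, an interval that is valid for all populations shrinks to the band that would apply without suppression. If every cell has expected size $0.46m$, about $n^{0.76}$ users still appear. Nevertheless, every valid interval is essentially vacuous at some population arbitrarily close to this one.

The contributions are threefold. **First**, we find the effective threshold in closed form and construct confidence bounds that attain it. **Second**, we prove a matching impossibility result around every population, against all procedures. It holds even if the sizes of suppressed cells and the individual records of released cells are disclosed. **Third**, we deduce the sample complexity and exact minimax error for a reporting partition of a given size.

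## 2 Related Work

**Certification under signal loss:** The reporting model, the retention band and the three-state rule come from Shekhar and Howard (2026). Worst-case imputation of missing outcomes follows Horowitz and Manski (2000). Our result identifies the cells to which that imputation must be applied.

**Threshold suppression:** Minimum cell sizes are the basis of $k$-anonymity (Sweeney, 2002), and noisy thresholds are standard in private histogram release (Korolova et al., 2009). Suppressed health counts have been estimated with spatial Bayesian models (Quick, 2019). We assume no relation between different cells.

**Estimating the unseen:** The closest methods concern large alphabets. Signed extrapolation weights go back to Good and Toulmin (1956), and linear-programming formulations to Efron and Thisted (1976). Valiant and Valiant (2011), Orlitsky, Suresh and Wu (2016), and Wu and Yang (2019) showed that expected counts can be resolved down to order $1/\log n$. Bessel and Laguerre functions appear in the second of these papers. Zeng et al. (2024) study treatment effects with many discrete cells. These works observe the small counts, which are precisely what suppression removes. For bounded $m$, our threshold has their order $1/\log n$. The dependence on $m$, the sharp transition and its location are, to our knowledge, new.

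**Duality and weighted approximation:** Bounding an estimation linear program by complex analysis is an idea of Moitra and Saks (2013). Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) developed it and converted dual solutions into minimax lower bounds. We follow that strategy. Lemma A.3 uses the majorization method for weighted polynomials (Saff and Totik, 1997). The new step is an explicit solution of the two extremal problems created by suppression, which yield the same constant.

## 3 Problem Setup

The number of users is Poisson with known mean $n$. Each user independently belongs to cell $g$ with probability $p_g$. There are finitely many cells, and their number and probabilities are unknown. The cell counts are therefore independent, with

$$
N_g\sim\mathrm{Poisson}(\lambda_g),\qquad \lambda_g=np_g .
$$

We call $\lambda_g$ the rate of the cell. Treatment $A\in\{0,1\}$ is assigned by a fair coin. Within a cell, users have i.i.d. clean outcomes $Y(a)$ and reportable outcomes $\widetilde Y(a)$, with $0\le\widetilde Y(a)\le Y(a)\le1$. Their means are $\mu_{a,g}$ and $\widetilde\mu_{a,g}$. The estimand is the campaign lift

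$$
\Delta=\sum_g p_g(\mu_{1,g}-\mu_{0,g}).
$$

For each cell with $N_g\ge m$, the system releases $N_g$ and the two totals

$$
\widetilde T_{a,g}=\sum_{i\in g:\,A_i=a}\widetilde Y_i(a)+\xi_{a,g}.
$$

The noise terms are independent draws from a fixed law with mean zero and variance at most $\sigma^2$. Cell names are treated as uninformative, so the report is an unordered list of rows.

Given confidence bounds $[\mathrm{LB},\mathrm{UB}]$ and a business threshold $b$, the analyst certifies if $\mathrm{LB}>b$ and rejects if $\mathrm{UB}\le b$. Otherwise the claim is unresolved.

## 4 Ambiguity Sets under Suppression

**Assumption 1 (Retention and reportable means).** In every cell and arm, $\widetilde\mu_{a,g}=q_{a,g}\mu_{a,g}$ with $q_{a,g}\in[\underline q,\overline q]$, and $\widetilde\mu_{a,g}\le\overline\mu$. The constants $0<\overline\mu\le\underline q\le\overline q\le1$ are known.

The inequality $\overline\mu\le\underline q$ says that reportable conversion rates lie below the retention floor. Taking all three constants equal to one gives the model with arbitrary bounded outcomes and no retention loss. A *world* is any population satisfying Assumption 1.

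**Compatibility bands:** If the reportable means of cell $g$ were known, its lift would range over the band of Shekhar and Howard (2026), with endpoints

$$
\ell_g=\frac{\widetilde\mu_{1,g}}{\overline q}-\frac{\widetilde\mu_{0,g}}{\underline q},
\qquad
u_g=\frac{\widetilde\mu_{1,g}}{\underline q}-\frac{\widetilde\mu_{0,g}}{\overline q}.
$$

Both endpoints are attainable without changing the law of the reportable outcomes. If nothing is known about the cell, its lift ranges over $[-D,D]$, where $D=\overline\mu/\underline q\le1$.

For a cutoff $x\ge0$, let $h(x)=\sum_{\lambda_g\le x}p_g$, and define

$$
\ell(x)=\sum_{\lambda_g>x}p_g\ell_g-Dh(x),
\qquad
u(x)=\sum_{\lambda_g>x}p_gu_g+Dh(x).
\tag{1}
$$

This is the band of an analyst who knows all reportable means above the cutoff and none below it. Cutoff $0$ corresponds to no suppression. For large $m$, worst-case imputation of the suppressed cells corresponds to cutoff $m$.

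**Nearby worlds:** The *profile* of a world is the law of

$$
(\log\lambda_G,\ \mu_{0,G},\ \mu_{1,G},\ \widetilde\mu_{0,G},\ \widetilde\mu_{1,G}),
$$

where $G$ is the cell of a random user. Two worlds are *$\varepsilon$-close* if their profiles can be coupled so that, with probability at least $1-\varepsilon$, every coordinate differs by at most $\varepsilon$.

## 5 Certified Bounds below the Reporting Threshold

### 5.1 The effective threshold

For $\beta>0$, define $\phi\in(0,\pi/2)$ and $\Phi(\beta)$ by

$$
\beta=\frac{2\pi\cos^2\phi}{\phi+\sin\phi\cos\phi},
\qquad
\Phi(\beta)=\frac{2\phi^2}{\pi(\phi+\sin\phi\cos\phi)}.
\tag{2}
$$

The first expression decreases strictly from $\infty$ to $0$, so $\phi$ is unique. The effective threshold is

$$
m^\star=m\,\Phi\!\left(\frac{\log n}{m}\right).
$$

| $(\log n)/m$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $m^\star/m$ | 0.710 | 0.608 | 0.483 | 0.345 | 0.216 |

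Expanding (2) at its endpoints gives $m^\star\sim m^2/\log n$ when $m\ll\log n$, and $m-m^\star\sim\frac2\pi\sqrt{m\log n}$ when $m\gg\log n$.

### 5.2 Sharp suppression frontier

**Theorem 5.1 (Sharp suppression frontier).** *There are universal constants $c_0,C_0>0$ with the following property. Let $m\ge2$ and $\varepsilon\in(0,1/2]$, and put*

$$
t=\log\frac{m(1+\sigma)}{\underline q\,\varepsilon},
\qquad
\omega=C_0\left(\sqrt{\frac tm}+\frac tm\right),
\qquad
m_\pm=m^\star e^{\pm\omega}.
$$

*Suppose $t\le c_0\log n$.*

1. *In every world, with probability at least $1-\varepsilon$, the output of Algorithm 1 satisfies*
$$
\ell(m_+)-\varepsilon\le\mathrm{LB}\le\Delta\le\mathrm{UB}\le u(m_+)+\varepsilon .
$$

2. *Let $[\mathrm{LB}',\mathrm{UB}']$ be any procedure that covers $\Delta$ with probability at least $1-\alpha$ in every world. Fix any world, with bands $\ell(\cdot)$ and $u(\cdot)$. There is an $\varepsilon$-close world in which, with probability at least $1-2\alpha-\varepsilon$,*
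$$
\mathrm{LB}'\le\ell(m_-)+\varepsilon
\qquad\text{and}\qquad
\mathrm{UB}'\ge u(m_-)-\varepsilon .
$$
*This remains true if the procedure also sees the counts of all nonempty cells and the records $(A_i,\widetilde Y_i(A_i))$ of all users in released cells.*

Fix $\sigma$ and $\underline q$, and let $m\to\infty$ with $m=n^{o(1)}$. Taking $\varepsilon=1/m$ gives

$$
m_\pm=m^\star\left(1+O\big(\sqrt{\log m/m}\big)\right).
$$

The two parts then meet, apart from traffic lying in this window. A business threshold below $\ell(m^\star)$ can be certified, and one above $u(m^\star)$ can be rejected. One strictly between them cannot be resolved throughout a neighborhood of the population. When $m\asymp\log n$, any fixed relative gap from $m^\star$ allows $\varepsilon$ to be a negative power of $n$.

### 5.3 Sample complexity and reporting granularity

Let $\mathcal R(n,K,m)$ be the minimax value of $\mathbb E|\widehat\Delta-\Delta|$ over worlds with at most $K$ cells.

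**Theorem 5.2 (Minimax cost of suppression).** *Fix $\sigma$, $\overline\mu$ and $\underline q=\overline q$. Let $n\to\infty$ with $2\le m=n^{o(1)}$ and $K$ arbitrary. Then*

$$
\mathcal R(n,K,m)\to0
\quad\Longleftrightarrow\quad
\frac{Km^2}{m+\log n}=o(n).
$$

*If also $m\to\infty$, then*

$$
\mathcal R(n,K,m)=D\min\left\{1,\frac{Km^\star}{n}\right\}+o(1).
$$

Making the suppressed share of traffic uniformly small requires $n\gg Km$. Theorem 5.2 shows that estimation needs less. If $m\ll\sqrt{\log n}$, lift remains estimable for some partitions that have more cells than users.

### 5.4 Thresholds applied to noisy counts

Differentially private systems often perturb a count before comparing it with the threshold. The positive result extends to this case.

**Proposition 5.3 (Noisy thresholds).** *Suppose a nonempty cell is released when $N_g+Z_g\ge m$, with $N_g+Z_g$ shown in place of $N_g$. Let the $Z_g$ be independent, with a known two-sided geometric law of variance $v\le\sigma^2$. Then part 1 of Theorem 5.1 holds for a modified linear estimator, with different universal constants.*

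## 6 Certification Algorithm

Write $\mathrm{poi}_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For a sequence $\gamma$, let

$$
F_\gamma(\lambda)=\sum_{j\ge0}\gamma_j\,\mathrm{poi}_j(\lambda).
$$

If a cell total is multiplied by $\gamma_{N_g-1}$, its expectation is multiplied by $F_\gamma(\lambda_g)$. Suppression forces $\gamma_j=0$ for $j<m-1$, and controlling the variance requires weights somewhat smaller than $\sqrt n$. Under these constraints, $m^\star$ is the point at which a bounded $F_\gamma$ can first rise from zero to one.

**Algorithm 1 (Certification from a thresholded report).**

1. Set $\tau=t+C_1$, for a large universal constant $C_1$, and $L=\log n-11\tau$.
2. Construct the weights $\gamma$ of Lemma A.4 with $r=m-1$. They do not depend on the data.
3. Compute
$$
\widehat\ell=-D+\frac1n\sum_{g:\,N_g\ge m}\gamma_{N_g-1}\left(\frac{2\widetilde T_{1,g}}{\overline q}-\frac{2\widetilde T_{0,g}}{\underline q}+DN_g\right).
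$$
4. Compute $-\widehat u$ by the same formula with the arms exchanged.
5. Return $\mathrm{LB}=\widehat\ell-\varepsilon/2$, $\mathrm{UB}=\widehat u+\varepsilon/2$, and the three-state decision.

## 7 Discussion

Retention loss and suppression limit certification in different ways. Retention uncertainty creates a band that persists at every sample size. Suppression hides a range of cell rates, and that range contracts as the number of comparable cells grows. The nominal threshold therefore overstates the loss of aggregate information. The method recovers only aggregates, and it does not estimate the outcome of any particular suppressed cell.

Negative weights are essential to this reweighting. If $\gamma\ge0$ and $F_\gamma\le2$, then $\gamma_j\le2/\mathrm{poi}_j(j)=O(\sqrt j)$. A Poisson tail bound then gives $F_\gamma(xm)\to0$ as $m\to\infty$, for every fixed $x<1$.

## 8 Limitations and Future Work

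The extrapolation relies on Poisson arrivals and on outcomes being independent of the realized cell count. Clustered arrivals or within-cell interference would require a different analysis. The lower bound is local minimax, so it does not exclude better performance at an isolated population. Side information on individual cell rates would also change the problem. For noisy thresholds, only achievability is proved.

The universal constants are not optimized, and no experiments are reported. At moderate $m$ and $n$, the table should be read as an asymptotic guide.

## 9 Conclusion

For campaign-level decisions, a minimum cell size of $m$ hides the cells whose expected size is below $m\Phi((\log n)/m)$. Replacing the nominal threshold by this value in the worst-case band gives the sharp certification frontier. A linear statistic of the existing report attains it.

## A Supporting Results and Proofs

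Throughout, $C$ denotes a universal constant that may change between occurrences. For $r,L>0$, let $\phi$ solve (2) with $\beta=L/r$, and put

$$
k=\phi+\sin\phi\cos\phi,\qquad S=\frac{2\pi r}{k},\qquad M=M(r,L)=r\,\Phi(L/r).
$$

Then $L=S\cos^2\phi$ and $M=S\phi^2/\pi^2$. Since $\phi\le k\le2\phi$,

$$
S\phi\ge\pi r,\qquad \sqrt{SM}\ge r,\qquad r/\pi\le M/\phi\le r .
\tag{3}
$$

**Lemma A.1 (Stability of the threshold).** *We have $M\le r$ and $M\asymp r^2/(r+L)$. For $m\ge2$ and $r\in\{m-1,m\}$,*

$$
\left|\log\frac{M(r,L)}{m^\star}\right|\le\frac6m+2\sqrt{\frac{|L-\log n|}{m}} .
$$

*Proof.* As a function of $\phi$, $k$ is concave with $k'=2\cos^2\phi$. Hence $d\log\Phi/d\phi=2/\phi-k'/k\in[1/\phi,2/\phi]$. Since $\Phi\to1$ as $\phi\to\pi/2$, we get $M\le r$. Also $\Phi\asymp\phi$ and $\beta\phi\asymp\cos^2\phi$, so $\Phi\asymp1/(1+\beta)$.

Next,

$$
-\frac{d\log\beta}{d\phi}\ge2\tan\phi+\frac{\cos^2\phi}{\phi}
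\ge\frac{2\sin^2\phi+\cos^4\phi}{\phi\cos\phi}\ge\frac1{\phi\cos\phi}.
$$

Thus $|d\log\Phi/d\log\beta|\le2\cos\phi\le\min\{2,\sqrt\beta\}$, where we used $k\le\pi/2$. Changing $\log n$ to $L$ at $r=m$ therefore changes $\log M$ by at most $2\sqrt{|L-\log n|/m}$. Changing $m$ to $m-1$ changes it by at most $3\log\frac m{m-1}\le6/m$. ∎

From now on, $r\ge1$ is an integer. The next two lemmas share one integral. Let

$$
E=\{\theta:|\sin\theta|>\cos\phi\},\qquad
\Theta(y)=\arctan(\tanh y\tan\phi),
$$

so that $\Theta'(y)=\sin\phi\cos\phi/(\cos^2\phi+\sinh^2y)$. The Poisson kernel of the unit disc at $e^{-y}$ is $\sinh y/(\cosh y-\cos\theta)$. Averaging it over $\theta$ and $\pi-\theta$ gives $\sinh y\cosh y/(\sinh^2y+\sin^2\theta)$, whose integral over $E\cap[0,2\pi]$ is $4\Theta(y)$. Hence, for any constant $c$, the harmonic extension of $(c+\sin^2\theta)\mathbf 1_E$ at $e^{-y}$ equals

$$
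\frac2\pi\Big[\phi\sinh y\cosh y+(c-\sinh^2y)\,\Theta(y)\Big].
\tag{4}
$$

**Lemma A.2 (No reweighting reaches below $M$).** *Let $\gamma$ be bounded, with $\gamma_j=0$ for $j<r$. For $0<x<1$,*

$$
|F_\gamma(xM)|\le(xe^{1-x})^{r/2}\max\Big\{\sup_{\lambda\ge M}|F_\gamma(\lambda)|,\ e^{-L/2}\|\gamma\|_\infty\Big\}.
$$

*Proof.* Write $F=F_\gamma$, and normalize so that $\max\{\sup_{\lambda\ge0}|F|,\ e^{-L/2}\|\gamma\|_\infty\}=1$. The function $F$ is entire and vanishes to order at least $r$ at zero. For complex $w$,

$$
|F(w^2)|\le e^{L/2+|w|^2-\operatorname{Re}w^2}=e^{L/2+2(\operatorname{Im}w)^2},
$$

and $|F(w^2)|\le1$ for real $w$.

Let $w(\zeta)$ be holomorphic on the unit disc, with $w(0)=0$ and with imaginary part equal to the harmonic extension of $\frac12\sqrt S\sin\theta\,\mathbf 1_E$. By reflection, $w$ extends with real values across the open arcs outside $\overline E$. The function $F(w(\zeta)^2)/\zeta^{2r}$ is bounded and holomorphic. Its boundary log-modulus is at most $\frac S2(\cos^2\phi+\sin^2\theta)\mathbf 1_E$ almost everywhere. Setting $W(y)=w(e^{-y})$, we obtain from (4)

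$$
\log|F(W(y)^2)|\le U(y):=-2ry+\frac S\pi\Big[\phi\sinh y\cosh y+(\cos^2\phi-\sinh^2y)\Theta\Big].
$$

The conjugate Poisson kernel $\sin\theta/(\cosh y-\cos\theta)$ gives

$$
W(y)=\frac{\sqrt S}{\pi}\int_0^\phi\frac{\cosh y\,\cos^2\psi}{\cosh^2y-\sin^2\psi}\,d\psi
=\frac{\sqrt S}{\pi}\big(\phi\cosh y-\Theta\sinh y\big).
$$

The first form shows that $W$ decreases from $\sqrt M$ to $0$. The second, together with $\Theta\le\phi$, gives $W\ge\sqrt M e^{-y}$. Therefore

$$
2\sinh y\ge\sqrt M/W-W/\sqrt M .
$$

Differentiating $U$ and using $2r=Sk/\pi$ yields

$$
U'(y)=\frac{2S}{\pi}\sinh y\,\big(\phi\sinh y-\Theta\cosh y-\Theta'\sinh y\big)=2\sqrt S\,\sinh y\;W'(y).
$$

Since $U(0)=0$, at the point where $W(y)^2=xM$ we have

$$
U(y)\le-\sqrt{SM}\int_{\sqrt x}^1\Big(\frac1v-v\Big)dv=\frac{\sqrt{SM}}2\,(\log x+1-x).
$$

By (3), $|F(xM)|\le(xe^{1-x})^{r/2}<1$. In particular, $|F|$ does not attain the value one on $[0,M)$. The normalizing maximum is therefore unchanged when its supremum is restricted to $\lambda\ge M$. ∎

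**Lemma A.3 (Growth of weighted polynomials).** *Let $P$ have degree at most $r$ and satisfy $|P(s)|\le e^{(s-L)_+/2}$ on $[0,S]$. Then, for all complex $z$,*

$$
|P(z^2)|\le\exp\big(2\sqrt M\,|\operatorname{Im}z|+5\phi|z|^2\big).
$$

*Proof.* Let $H$ be the bounded harmonic extension of $\frac S2(\sin^2\theta-\cos^2\phi)\mathbf 1_E$ from the real line to the upper half-plane. The function $e^{2ir\zeta}P(S\sin^2\zeta)$ is bounded and holomorphic there, so

$$
\log|P(S\sin^2\zeta)|\le2r\operatorname{Im}\zeta+H(\zeta).
$$

The map $z=\sqrt S\sin\zeta$ sends the half-strip $|\operatorname{Re}\zeta|<\pi/2$, $\operatorname{Im}\zeta>0$ conformally onto the upper half-plane. Denote the right side above by $V(z)$. It is nonnegative and harmonic, with continuous even boundary values. We need two properties of those values.

First, $V(x)\le\phi x^2$ for real $x$. If $|x|\le\sqrt S$, then $V(x)=(x^2-L)_+/2\le\frac12x^2\sin^2\phi$. If $|x|=\sqrt S\cosh y$, then $2y\le\cosh^2y$ and (3) give

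$$
V(x)\le2ry+\tfrac S2\sin^2\phi\le(r/S+\phi/2)\,x^2\le\phi x^2 .
$$

Second, (4) gives $H(iy)/y\to\frac S\pi(\phi-\sin\phi\cos\phi)$ as $y\downarrow0$. Hence $V(iy)/y\to2\sqrt S\phi/\pi=2\sqrt M$. A nonnegative harmonic function dominates the Poisson integral of its boundary values, so Fatou's lemma gives

$$
\frac1\pi\int_{\mathbb R}\frac{V(x)}{x^2}\,dx\le2\sqrt M .
$$

For $\operatorname{Im}z>0$, the Poisson inequality for polynomials gives

$$
\log|P(z^2)|\le\frac1\pi\int_{\mathbb R}V(x)\operatorname{Im}\frac1{x-z}\,dx .
$$

The range $|x|\le2|z|$ contributes at most $4\phi|z|^2$. On the remaining range we may replace the kernel by its even part, which satisfies

$$
\operatorname{Im}\frac{z}{x^2-z^2}\le\frac{\operatorname{Im}z}{x^2}+\frac{4|z|^3}{3x^4}.
$$

That range therefore contributes at most $2\sqrt M\operatorname{Im}z+\phi|z|^2$. Evenness and continuity extend the bound to all $z$. ∎

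**Lemma A.4 (A reweighting that reaches $M$).** *For $\tau\ge1+\log r$, there is a sequence $\gamma$ with $\gamma_j=0$ for $j<r$ such that*

$$
\sup_j\,(j+1)|\gamma_j-1|\le Ce^{L/2+3\tau},
$$

*and, for all $\lambda\ge0$,*

$$
\mathbf 1\big\{\lambda\ge Me^{C(\sqrt{\tau/r}+\tau/r)}\big\}-Ce^{-\tau}\le F_\gamma(\lambda)\le1+Ce^{-\tau}.
$$

*Proof.* We use two facts about the Laguerre polynomials $\mathsf L_j$, which have degree $j$ (Szegő, 1975, (5.1.16) and (7.21.3)). For $s,\lambda\ge0$,

$$
\sum_j\mathsf L_j(s)\,\mathrm{poi}_j(\lambda)=J_0(2\sqrt{s\lambda}),\qquad|\mathsf L_j(s)|\le e^{s/2}.
\tag{5}
$$

Here $J_0(2|z||w|)$ is the average of $e^{2iz\cdot w}$ over rotations of $z\in\mathbb R^2$, so $|J_0|\le1$.

*Step 1: a smooth step function.* Put $\kappa=\phi(1+\tau/r)$ and $R=\sqrt M+5\sqrt{\kappa\tau}$. By (3),

$$
M/\kappa\le r,\qquad R^2/\kappa\le Ce^\tau,\qquad\kappa S\ge\pi\tau,\qquad
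\sqrt{\kappa\tau/M}\le C\big(\sqrt{\tau/r}+\tau/r\big).
$$

Let $Z\sim\mathcal N(0,3\kappa I_2)$, and define $F_0(|w|^2)=\mathbb P(|w+Z|>R)$ for $w\in\mathbb R^2$. Then $0\le F_0\le1$. Since $\mathbb P(|Z|\ge d)=e^{-d^2/(6\kappa)}$, we have $F_0(\lambda)\ge1-e^{-\tau}$ whenever $\sqrt\lambda\ge\sqrt M+8\sqrt{\kappa\tau}$.

Fourier inversion gives

$$
1-F_0(|w|^2)=\int_{\mathbb R^2}e^{2iz\cdot w}\psi(z)\,dz,
\qquad
\psi(z)=\frac{e^{-6\kappa|z|^2}}{\pi^2}\int_{|v|\le R}e^{-2iz\cdot v}\,dv .
$$

The function $\psi$ is real and radial. Substituting $s=|z|^2$, we obtain $F_0(\lambda)=\int J_0(2\sqrt{s\lambda})\,d\nu_0(s)$. The signed measure $\nu_0$ is a unit atom at zero plus a density bounded in absolute value by $R^2e^{-6\kappa s}$.

*Step 2: $\nu_0$ nearly annihilates polynomials.* Let $P$ be as in Lemma A.3, and put

$$
G(v)=\frac1{\pi^2}\int_{\mathbb R^2}P(z\cdot z)\,e^{-6\kappa z\cdot z+2iz\cdot v}\,dz .
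$$

Then $\int_{\mathbb R^2}G=P(0)$, and so $\int P\,d\nu_0=\int_{|v|>R}G(v)\,dv$.

Shift the contour to $z+iyv/|v|$ with $y>0$. Let $\zeta^2$ be the dot product of this vector with itself. Then $|\zeta|^2\le|z|^2+y^2$ and $\operatorname{Re}\zeta^2=|z|^2-y^2$, so $|\operatorname{Im}\zeta|\le y$. Lemma A.3 and $\phi\le\kappa$ give

$$
|G(v)|\le\frac1{\pi\kappa}\exp\big(-2y(|v|-\sqrt M)+11\kappa y^2\big).
$$

Choosing $y=(|v|-\sqrt M)/(11\kappa)$ and integrating over $|v|>R$ yields

$$
\Big|\int P\,d\nu_0\Big|\le C\big(1+\sqrt{M/\kappa}\big)e^{-25\tau/11}\le Ce^{-\tau}.
$$

Lemma A.3 also gives $|P(s)|\le e^{5\kappa s}$ for $s\ge0$, and

$$
\int_S^\infty e^{5\kappa s}\,d|\nu_0|\le(R^2/\kappa)e^{-\kappa S}\le Ce^{-\tau}.
$$

Thus the restriction $\nu_1$ of $\nu_0$ to $[0,S]$ also satisfies $|\int P\,d\nu_1|\le Ce^{-\tau}$.

*Step 3: exact cancellation.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_2$ on $[0,S]$ that has the same moments of order below $r$ as $\nu_1$ and satisfies

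$$
\int e^{(s-L)_+/2}\,d|\nu_2|\le Ce^{-\tau}.
$$

Set $\gamma_j^\circ=\int\mathsf L_j\,d(\nu_1-\nu_2)$. This vanishes for $j<r$. By (5), $|F_{\gamma^\circ}-F_0|\le Ce^{-\tau}$ on $[0,\infty)$. Since $(s-L)_+/2\le\kappa s$ on $[0,S]$, (5) also gives

$$
\|\gamma^\circ\|_\infty\le e^{L/2}\big(C+R^2/\kappa\big)\le Ce^{L/2+\tau}.
$$

*Step 4: damping for large cells.* Let $\vartheta=e^{-\tau}/r$, and define

$$
\gamma_j=(1-\vartheta)^j\gamma_j^\circ+\big(1-(1-\vartheta)^j\big)\mathbf 1\{j\ge r\}.
$$

Up to an error of at most $r\vartheta=e^{-\tau}$, $F_\gamma(\lambda)$ equals

$$
e^{-\vartheta\lambda}F_{\gamma^\circ}\big((1-\vartheta)\lambda\big)+1-e^{-\vartheta\lambda}.
$$

Together with Step 1, this proves the bounds on $F_\gamma$. Finally, $(j+1)|\gamma_j-1|\le(1+\|\gamma^\circ\|_\infty)/\vartheta\le Ce^{L/2+3\tau}$. ∎

**Lemma A.5 (A few large cells imitate many small ones).** *Take $r=m-1$ and $L=\log(nm)$, and put $\overline M=(1-1/m)M$. Let $\lambda=x\overline M$ with $0<x<1$, and let $\eta\ge3(xe^{1-x})^{r/2}$. There is a finitely supported signed measure $\nu$ on $[\overline M,\infty)$, of total variation at most $\eta$, such that*

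$$
d_j=\mathrm{poi}_j(\lambda)-\int\mathrm{poi}_j\,d\nu
\qquad\text{satisfies}\qquad
\sum_{j\ge r}\sqrt{j+1}\,|d_j|\le\frac{\eta}{\sqrt n}.
$$

*Proof.* Suppose not. Work in the space of sequences on $j\ge r$ with norm $\sum\sqrt{j+1}\,|d_j|$. Add the open ball of radius $\eta/\sqrt n$ to the set of allowed mixtures. The result is an open convex set that excludes $(\mathrm{poi}_j(\lambda))_j$.

Separation gives a nonzero $\gamma$, supported on $j\ge r$, with $\|\gamma\|_*=\sup_j|\gamma_j|/\sqrt{j+1}<\infty$ and

$$
F_\gamma(\lambda)\ge\eta\Big(\sup_{v\ge\overline M}|F_\gamma(v)|+\|\gamma\|_*/\sqrt n\Big).
\tag{6}
$$

Let $\gamma'_j=(1-1/m)^j\gamma_j$. Then $\|\gamma'\|_\infty\le\sqrt m\,\|\gamma\|_*$ and $F_{\gamma'}(v)=e^{-v/m}F_\gamma((1-1/m)v)$. Apply Lemma A.2 to $\gamma'$ at $v=xM\le m$. It bounds $|F_\gamma(\lambda)|$ by $e\,(xe^{1-x})^{r/2}$ times the bracket in (6). Since $e<3$, this is a contradiction. ∎

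### A.1 Proof of Theorem 5.1, part 1

Note that $t\ge\log4$. For small $c_0$, the value $L=\log n-11\tau$ is positive. For large $C_1$ and then large $C_0$, Lemmas A.1 and A.4 give

$$
\mathbf 1\{\lambda>m_+\}-\varepsilon/8\le F_\gamma(\lambda)\le1+\varepsilon/8 .
$$

Give each user the score

$$
2A\widetilde Y(1)/\overline q-2(1-A)\widetilde Y(0)/\underline q+D .
$$

It has absolute value at most $3/\underline q$, and its mean in cell $g$ is $\ell_g+D\in[0,2]$. Since $\mathbb E[N_g\gamma_{N_g-1}]=\lambda_gF_\gamma(\lambda_g)$,

$$
\mathbb E\widehat\ell=-D+\sum_gp_gF_\gamma(\lambda_g)(\ell_g+D)\in\big[\ell(m_+)-\varepsilon/4,\ \ell(0)+\varepsilon/4\big].
$$

Let $X_g$ be the total score of cell $g$, and let $\Gamma=\sup_j(j+1)|\gamma_j-1|\ge1$. Then $n(\widehat\ell+D)$ is the sum of three terms.

- The term $\sum_gX_g$ is compound Poisson, with variance at most $9n/\underline q^2$.
- The term $\sum_g(\gamma_{N_g-1}-1)X_g$ has independent summands. Each is bounded by $3\Gamma/\underline q$ and vanishes when $N_g=0$. Since $\sum_g\mathbb P(N_g\ge1)\le n$, its variance is at most $9n\Gamma^2/\underline q^2$.
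- The weighted reporting noise has variance at most $8n(1+\Gamma)^2\sigma^2/\underline q^2$.

Hence $\operatorname{Var}\widehat\ell\le Ce^{L+6\tau+2t}/n=Ce^{-5C_1-3t}\le\varepsilon^3/32$ for large $C_1$. By Chebyshev's inequality, $|\widehat\ell-\mathbb E\widehat\ell|\le\varepsilon/4$ with probability at least $1-\varepsilon/2$. On that event,

$$
\ell(m_+)-\varepsilon\le\mathrm{LB}\le\ell(0)\le\Delta .
$$

Exchanging the arms and taking a union bound completes the proof. ∎

### A.2 Proof of Theorem 5.1, part 2

Let $\eta=c_1\varepsilon^2$. We choose the universal constant $c_1$ small, then $C_0$ large, and then $c_0$ small. Call a cell of the given world *light* if $\lambda_g\le m_-$, and write $h=h(m_-)$. Put $n'=(1+1/m)n$ and $\lambda_g'=n'p_g$. We construct three random worlds at traffic close to $n'$, and subsample at the end.

*Step 1: imitating measures.* Use the parameters of Lemma A.5. By Lemma A.1, every light cell has $x=\lambda_g'/\overline M\le e^{-\omega/2}$. The inequality $v-1+e^{-v}\ge\min\{v,v^2\}/3$ then gives

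$$
3(xe^{1-x})^{r/2}\le3e^{-C_0t/24}\le\eta .
$$

Let $\nu_g=\nu_g^+-\nu_g^-$ and $d_{g,j}$ be given by Lemma A.5 for the rate $\lambda'_g$. Define

$$
\rho_g=\sqrt n\sum_{j\ge r}\sqrt{j+1}\,|d_{g,j}|\,\delta_j .
$$

This measure has mass at most $\eta$. It is supported on $[\overline M,\infty)$, because $r\ge M$.

*Step 2: three priors.* A *type* $\chi$ specifies the outcome laws of a cell. Let $Q_\chi$ be the resulting law of one user's record. Write $\chi_g$ for the type of cell $g$, and fix types $\chi_-$ and $\chi_+$ with lifts $-D$ and $D$.

To *plant* a positive measure $\mu$ with type $\chi$ means to add an independent Poisson process of cells of that type, with intensity $\mu(d\lambda)/\lambda$ on their rates. The expected total rate added is the mass of $\mu$.

Define priors $\Pi_0,\Pi_-,\Pi_+$ by replacing each light cell $g$ with the following plantings.

| Planted measure | Type under $\Pi_0$ | Type under $\Pi_-$ | Type under $\Pi_+$ |
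|---|---|---|---|
| $\lambda_g'(\delta_{\lambda_g'}+\nu_g^-)$ | $\chi_g$ | $\chi_-$ | $\chi_+$ |
| $\lambda_g'\nu_g^+$ | $\chi_-$ | $\chi_g$ | $\chi_-$ |
| $\lambda_g'\nu_g^+$ | $\chi_+$ | $\chi_+$ | $\chi_g$ |

Under every prior, also plant $\lambda_g'\rho_g$ once with each of the types $\chi_g,\chi_-,\chi_+$.

Keep every non-light cell, with rate $\lambda_g'$ and its original record law. Its retention multipliers are unchanged under $\Pi_0$. They are set to give lift $\ell_g$ under $\Pi_-$ and $u_g$ under $\Pi_+$. Dividing all rates by their sum $\Lambda$ produces a world.

*Step 3: the worlds have the required profiles and lifts.* Call the cells planted by $\lambda_g'\delta_{\lambda_g'}$ *copies*, and the other planted cells *auxiliary*. Each light cell has a Poisson(1) number of copies. The auxiliary cells have expected total rate at most $5\eta hn'$.

Partition $(-\infty,\log m]\times[0,1]^4$ into cubes of side $\varepsilon/2$, and classify light cells by their profile coordinates. Within a cube, the total rate of the copies has mean $\sum\lambda_g'$ and variance at most $(\max\lambda_g')\sum\lambda_g'$. These maxima sum to at most $Cm\varepsilon^{-5}$ over the cubes. By Cauchy–Schwarz, the absolute deviations from the means have expected sum at most $C\sqrt{nm\varepsilon^{-5}}$.

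Call a draw *good* if this sum is at most $n^{3/4}$ and the auxiliary rate is at most $\sqrt\eta\,hn'$. Since $n\ge(m/\varepsilon)^{1/c_0}$, Markov's inequality shows that a draw is good with probability at least $1-C\sqrt\eta$ under each prior. For a good draw,

$$
|\Lambda/n'-1|\le\sqrt\eta\,h+n^{-1/4}\le2\sqrt\eta .
$$

Matching mass within cubes shows that a good draw from $\Pi_0$ is $\varepsilon$-close to the given world. Good draws from $\Pi_-$ and $\Pi_+$ have lifts within

$$
C\big(\sqrt\eta\,h+n^{-1/4}\big)\le\varepsilon
\tag{7}
$$

of $\ell(m_-)$ and $u(m_-)$, respectively.

*Step 4: the data are nearly identical in law.* Generate users at the unnormalized rates. Reveal the count of every nonempty cell, and all records in cells of size at least $m$. The non-light cells contribute independent data with the same law under all three priors.

The planted cells contribute a Poisson process, with intensity measure $f_0$, $f_-$ or $f_+$. At a count $j+1\ge m$, planting $\mu$ with type $\chi$ contributes

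$$
\frac1{j+1}\Big(\int\mathrm{poi}_j\,d\mu\Big)\,Q_\chi^{\otimes(j+1)} .
$$

At counts below $m$, the type is invisible and the three intensities agree. At a count $j+1\ge m$, the table gives

$$
f_0-f_\pm=\sum_{g\text{ light}}\frac{\lambda_g'\,d_{g,j}}{j+1}\Big(Q_{\chi_g}^{\otimes(j+1)}-Q_{\chi_\pm}^{\otimes(j+1)}\Big).
$$

By Lemma A.5, this difference has total variation norm at most $2\eta\sqrt n$. Since $\mathrm{poi}_j(j)\ge1/(e\sqrt j)$, the plantings of $\rho_g$ ensure that $|f_0-f_\pm|\le e\,n^{-1/2}f_0$ as measures. With $\varrho=df_\pm/df_0$, the Kullback–Leibler divergence between the Poisson processes is

$$
\int(\varrho\log\varrho-\varrho+1)\,df_0\le\int(\varrho-1)^2\,df_0\le2e\eta .
$$

By Pinsker's inequality, their total variation distance is at most $C\sqrt\eta$.

*Step 5: returning to traffic $n$.* Given the world, these data come from $N'\sim\mathrm{Poisson}(\Lambda)$ i.i.d. users. Draw an independent $N\sim\mathrm{Poisson}(n)$, keep a uniform subset of $\min\{N,N'\}$ users, and apply the threshold again. This operation uses only the revealed data, because a cell that passes now also passed before.

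The output can be coupled to equal the enlarged report of the theorem, at traffic $n$, unless $N>N'$. For a good draw, $\Lambda\ge n'-n^{3/4}\ge n+n/(2m)$. Chebyshev's inequality then bounds $\mathbb P(N>N')$ by $Cm^2/n\le\sqrt\eta$.

Now condition each prior on a good draw. The three resulting laws of the enlarged report are pairwise within $C\sqrt\eta$ in total variation. The same holds after adding the noisy totals, which are a randomized function of the records.

By coverage and (7), $\mathrm{LB}'\le\ell(m_-)+\varepsilon$ has probability at least $1-\alpha$ under $\Pi_-$. Likewise, $\mathrm{UB}'\ge u(m_-)-\varepsilon$ has probability at least $1-\alpha$ under $\Pi_+$. Both events therefore hold under $\Pi_0$ with probability at least $1-2\alpha-C\sqrt\eta\ge1-2\alpha-\varepsilon$. Some good world drawn from $\Pi_0$ attains at least this probability. ∎

### A.3 Proof of Theorem 5.2

Fix a small $\varepsilon>0$. The condition $t\le c_0\log n$ holds for large $n$. The quantity $\omega$ is bounded uniformly in $m\ge2$, and it tends to zero if $m\to\infty$. Since retention is known, $u(x)-\ell(x)=2Dh(x)$. Also $h(x)\le\min\{1,Kx/n\}$.

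For the upper bound, take the midpoint of $[\mathrm{LB},\mathrm{UB}]$, clipped to $[-1,1]$. Part 1 of Theorem 5.1 gives

$$
\mathcal R\le D\min\{1,Km_+/n\}+3\varepsilon .
\tag{8}
$$

For the lower bound, it suffices to consider subsequences on which $Km^\star/n$ is bounded away from zero. On these, $K\to\infty$. Let $K_0=\lfloor(1-\varepsilon)K\rfloor$. Start from $K_0$ cells of rate $\min\{m_-,n/K_0\}$, with any remaining traffic in one further cell. Then $h\ge\min\{1,K_0m_-/n\}$.

Apply the construction of Section A.2. Auxiliary cells have rate at least $\overline M\ge\lambda_g'$, so the number of planted cells is Poisson with mean at most $(1+5\eta)(K_0+1)$. The worlds thus have at most $K$ cells with probability tending to one. Condition on this event as well.

The report laws under $\Pi_-$ and $\Pi_+$ are then within $\varepsilon+o(1)$ in total variation. By (7), the lifts lie within $\varepsilon h+o(1)$ of two values that are $2Dh$ apart. Le Cam's two-point inequality gives

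$$
\mathcal R\ge\big((1-\varepsilon)D-\varepsilon\big)\min\{1,K_0m_-/n\}-o(1).
\tag{9}
$$

Inequalities (8) and (9) show that $\mathcal R\to0$ exactly when $Km^\star/n\to0$. Lemma A.1 gives $m^\star\asymp m^2/(m+\log n)$, which proves the first claim. If $m\to\infty$, then $m_\pm/m^\star\to1$, and letting $\varepsilon\downarrow0$ proves the second. ∎

### A.4 Proof of Proposition 5.3

The characteristic function of $Z_g$ is $1/(1+v(1-\cos\theta))$. Hence the operator

$$
\mathcal Df(j)=f(j)-\tfrac v2\big(f(j+1)-2f(j)+f(j-1)\big)
$$

satisfies $\mathbb E\,\mathcal Df(j+Z_g)=f(j)$ for every $f$ of polynomial growth on $\mathbb Z$.

Take the weights of Lemma A.4 with $r=m$. Put $f(j)=\gamma_{j-1}$ for $j\ge1$ and $f(j)=0$ otherwise, and let $f_1(j)=jf(j)$. Both $\mathcal Df$ and $\mathcal Df_1$ vanish below $m$. In Algorithm 1, sum over the released cells and make two replacements:

- Replace the multiplier $\gamma_{N_g-1}$ of the totals by $\mathcal Df(N_g+Z_g)$.
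- Replace $N_g\gamma_{N_g-1}$ by $\mathcal Df_1(N_g+Z_g)$.

The resulting statistic depends only on released rows. Its expectation is given by the formula in Section A.1.

For $N_g\ge1$, the bound $|f(j)-1|\le\Gamma/\max\{j,1\}$ gives

$$
N_g\,\big|\mathcal Df(N_g+Z_g)-1\big|+\big|\mathcal Df_1(N_g+Z_g)-N_g\big|\le C(1+v)\,\Gamma\,(1+|Z_g|).
$$

The variance bound of Section A.1 therefore grows by a factor of at most $C(1+\sigma)^6\le Ce^{6t}$. Taking $L=\log n-17\tau$ absorbs this factor. Lemma A.1 absorbs the resulting change in $M$ into $\omega$, and the rest of the proof is unchanged. ∎
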